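\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbb I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}

\title{Treatment Effects without Monotonicity in the Hyper-Rectangle Model with a Common Pool of Examiners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies multi-valued treatments assigned by a known rule from the binary votes of several examiners. The examiners are drawn independently from a common pool, vote separately, and affect outcomes only through the treatment. Neither monotonicity nor large support is assumed. When a vote is determined by the case and the examiner's instrument value, we characterize exactly which marginal treatment responses and which changes of the rule are point identified. The answer depends only on how unanimous votes are treated and recorded, and on two integers per treatment, its even and odd rank. When votes also contain idiosyncratic noise, we define an order for each pair of treatments. If it is finite, a nonnegatively weighted average effect is identified, subject to a first-stage condition. If it is infinite, even the sign of a uniformly signed effect is not identified in general. Under ranked treatments, the order also gives the exact sample size exponent for testing a reform that moves cases between the two treatments, as examiners become alike.
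\end{abstract}

\section{Introduction}

Many treatments are assigned by combining several judgments. Two radiologists read a scan, several graders mark an entrance examination, and a panel of referees screens an application. A rule then turns the individual verdicts into one of several treatments. The institution would like to know the effects of these treatments, and what would happen under another rule.

The main obstacle to using the random assignment of examiners as an instrument is monotonicity. It requires that any case approved by a strict examiner would also be approved by a lenient one. Examiners who differ in skill, or who attend to different features of a case, violate this requirement. The usual estimand can then be negative although every individual effect is positive.

The hyper-rectangle model of Lee and Salani\'e (2018) allows any rule for combining $J$ binary indicators. Tian (2025) organizes that model by the leading terms of the rule, and asks how to evaluate and test a policy that replaces the rule. The model permits two-way flows between treatments. However, each indicator still compares a scalar unobservable with a threshold common to all cases, which is equivalent to monotonicity of that indicator (Vytlacil, 2002).

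This paper determines when that assumption can be removed. We keep the arbitrary rule and allow each case to rank the examiners in its own way. In exchange, the seats are filled by independent draws from the same pool, and the examiners do not confer. An institution can secure these two conditions by design.

The simplest instance shows why sharing a pool helps. Suppose that treatment 2 is given when both of two examiners approve, and treatment 1 otherwise. Let $Z_j$ describe the examiner in seat $j$, and let $L$ be any bounded mean-zero score of examiners. For a given case, let $\Gamma$ be the covariance, across examiners, between score and vote. The usual instrument $L(Z_1)+L(Z_2)$ gives that case a weight with the sign of $\Gamma$. The product of the scores instead yields
\begin{equation}\label{eq:intro}
\frac{E[Y\,L(Z_1)L(Z_2)]}{E[\ind\{D=2\}\,L(Z_1)L(Z_2)]}
=\frac{E[\Gamma^2(Y_2-Y_1)]}{E[\Gamma^2]}
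\end{equation}
whenever the denominator is nonzero. All weights are now nonnegative. For majority voting among three examiners by secret ballot, in contrast, no formula of this kind exists. The results below settle the question for every rule and every way of disclosing the votes.

The literature on instruments with heterogeneous effects builds on Imbens and Angrist (1994) and Heckman and Vytlacil (2005). Extensions to several treatments restrict selection through monotonicity or threshold crossing (Heckman and Pinto, 2018; Kamat, Norris and Pecenco, 2023). De Chaisemartin (2017), Small et al.\ (2017) and Frandsen, Lefgren and Leslie (2023) weaken monotonicity by requiring, in different senses, that compliance outweigh defiance. Gautier and Hoderlein (2015) use random coefficients and instruments with large support. Chan, Gentzkow and Yu (2022) document violations among radiologists. Sigstad (2026) uses votes on judicial panels to measure violations and their consequences, whereas panels here are the source of identification.

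Three other lines of work are close to our arguments. Navjeevan, Pinto and Santos (2023) and Goff (2024) show that identification without restrictions on outcomes is a linear spanning condition. We use that principle and compute the span for all rules. Eckles et al.\ (2020) use noise in a running variable to balance unobservables, and note that a binomial running variable gives only partial identification. A vote tally is such a variable, and we show that observing the examiners restores exact balance. Finally, identity \eqref{eq:intro} is related to Hoeffding's (1956) comparison of homogeneous and heterogeneous Bernoulli trials.

The paper makes three contributions. First, when votes are determined by the case and the instrument value, Theorem \ref{thm:main} describes all identified weightings of a potential outcome by the votes of finitely many examiners. Theorem \ref{thm:prte} then describes all identified reforms. For example, take any quota rule other than simple majority in a committee of odd size. Its data identify effects for compliers and defiers separately. They also identify the outcome under every rule with at most as many seats that follows unanimous votes.

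Second, Theorem \ref{thm:noise} allows idiosyncratic noise in the votes and gives a necessary and sufficient condition on the rule for identifying a nonnegatively weighted effect. The condition holds for all quota rules with at least two seats and published tallies. For a fixed number of treatments, it holds for almost all rules as $J$ grows. It fails for every rule if no two seats share a pool.

Third, for two treatments that are ranked in an unknown direction, Theorem \ref{thm:test} gives a finite-sample test of whether moving cases between them is beneficial. When examiners differ little, the test needs the smallest possible order of sample size.

Section \ref{sec:model} sets out the model. Sections \ref{sec:mtr} and \ref{sec:various} treat deterministic votes, and Section \ref{sec:noise} treats noisy votes. Section \ref{sec:test} develops the test, and Section \ref{sec:conclusion} concludes. Proofs are in the appendix.

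\section{Hyper-Rectangle Model with a Common Pool}\label{sec:model}

\subsection{Model Basics}

A case has potential outcomes $Y_1,\dots,Y_T\in[0,1]$ and unobserved heterogeneity $U$. The dimension of $U$ and its dependence with the outcomes are unrestricted. There are $J$ seats. The instrument $Z_j$ is a finite-dimensional vector that describes the examiner in seat $j$. It may be an identifier, a group label or a list of attributes. The vote in seat $j$ is $S_j\in\{0,1\}$. Conditioning on covariates is left implicit.

\begin{assumption}[Common Pool]\label{as:pool}
The instruments $Z_1,\dots,Z_J$ are i.i.d.\ with law $\mu$, and $V_1,\dots,V_J$ are i.i.d.\ uniform on $(0,1)$. The vectors $Z$, $V$ and $(U,Y_1,\dots,Y_T)$ are mutually independent. For one unknown measurable function $Q$ with values in $[0,1]$,
\[
S_j=\ind\{V_j<Q(Z_j,U)\},\qquad j=1,\dots,J.
\]
\end{assumption}

Because the threshold depends on $U$, this representation places no shape restriction on voting. It says only that the examiners are independent of the case and that, given the case, the pairs $(Z_j,S_j)$ are i.i.d. If $Z_j$ is a group label, $Q(z,U)$ is the share of group $z$ that would vote yes.

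The assumption is neither stronger nor weaker than that of Lee and Salani\'e (2018). They have $J$ different monotone hurdles, and we have $J$ draws of one unrestricted hurdle. Section \ref{sec:pools} allows several different hurdles.

Independent draws correspond to a continuum of examiners or to sampling with replacement. Sampling without replacement from $M$ equally likely examiners changes the law of an observation by at most $J(J-1)/(2M)$ in total variation, since this bounds the chance of a repeat. Moment identities such as \eqref{eq:intro} then hold only approximately.

\subsection{The Determination of Treatment}

\begin{assumption}[Known Rule and Record]\label{as:rule}
The treatment is $D=d(S)$ for a known map $d$ from $\{0,1\}^J$ onto $\{1,\dots,T\}$, and $Y=Y_D$. There is a known partition $\cC$ of $\{0,1\}^J$ into cells on which $d$ is constant. The researcher observes $Y$, $Z$ and the cell that contains $S$.
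\end{assumption}

We call $\cC$ the \emph{record} and write $\cC_k$ for the cells assigned to treatment $k$. Under a \emph{secret ballot} each treatment has one cell, so only $D$ is disclosed. A \emph{structure} consists of $Q$ and the law of $(U,Y_1,\dots,Y_T)$. Two structures are \emph{observationally equivalent} if they generate the same law of the observables. Write $d_k(s)=\ind\{d(s)=k\}$, and let $\mathbf 0$ and $\mathbf 1$ denote the unanimous profiles.

\begin{example}[Quota Rule]
Let $T=2$ and $1\le m\le J$. Treatment 2 is given if $\sum_jS_j\ge m$, and treatment 1 otherwise. The tally is \emph{published} if the cells are the level sets of $\sum_j s_j$.
\end{example}

\begin{example}[Multi-Way Selection]\label{ex:multi}
Three graders vote by secret ballot, and four treatments are assigned by the rule in Example 1 of Tian (2025):
\begin{align*}
d_1&=s_2s_3, & d_2&=(1-s_1)(s_2+s_3-2s_2s_3),\\
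d_3&=(1-s_1)(1-s_2)(1-s_3), & d_4&=s_1(1-s_2s_3).
\end{align*}
\end{example}

\subsection{Even and Odd Rank}

Every function $f$ on $\{0,1\}^n$ has a unique decomposition $f(s)=\sum_l c_l\prod_{j\in l}s_j$ over subsets $l$ of $\{1,\dots,n\}$. We use this multilinear polynomial to extend $f$ to $[0,1]^n$. Following Tian (2025), a set $l$ with $c_l\neq0$ is a \emph{term} of \emph{rank} $|l|$, and it is \emph{leading} if no other term contains it. Let $\deg f$ be the largest rank of a term, with $\deg f=0$ for all constants. The polynomial of the indicator of cell $C$ is denoted by $f_C$.

\begin{definition}[Even and Odd Rank]
The even and odd ranks of $f$ are
\[
\rho^e(f)=\deg\,[f(s)+f(\mathbf 1-s)],\qquad \rho^o(f)=\deg\,[f(s)-f(\mathbf 1-s)].
\]
The ranks of treatment $k$ are $\rho^e_k=\max_{C\in\cC_k}\rho^e(f_C)$ and $\rho^o_k=\max_{C\in\cC_k}\rho^o(f_C)$.
\end{definition}

In the variables $x_j=2s_j-1$, these are the degrees of the even and odd parts of $f$. In Example \ref{ex:multi}, $(\rho_k^e,\rho_k^o)$ is $(2,1)$ for treatment 1 and $(2,3)$ for the others.

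\begin{proposition}\label{prop:ranks}
Under a quota rule with $J\ge2$, the two ranks of each treatment are $J$ and $J-1$, with one exception. If the ballot is secret and $m=(J+1)/2$, the even rank is $0$ and the odd rank is $J$.
\end{proposition}

\section{Identification of Marginal Treatment Response}\label{sec:mtr}

This section and the next add the following condition.

\begin{assumption}[Deterministic Votes]\label{as:det}
The function $Q$ takes values in $\{0,1\}$.
\end{assumption}

Then $S(z)=Q(z,U)$ is the usual potential decision. The assumption covers random coefficients, $S(z)=\ind\{U^\top z>0\}$, and every other measurable response to the instrument. Its content is that two examiners with the same instrument value vote alike. This holds by design if $z$ is an identifier and an examiner who is drawn twice has her vote counted twice.

For examiners $a=(a_1,\dots,a_n)$, put $S(a)=(S(a_1),\dots,S(a_n))$. The number $n$ need not equal $J$. Without a scalar index, a margin is a pattern of disagreement among examiners. We therefore take the \emph{marginal treatment response} to be $E[Y_k\mid S(a)=s]$ for a non-unanimous pattern $s$. For $n=2$ the two such patterns are the compliers and the defiers.

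\begin{definition}[Identified Weight]
A function $g:\{0,1\}^n\to\R$ is an identified weight for treatment $k$ if, for every bounded measurable $\varphi$, any two observationally equivalent structures satisfying Assumptions \ref{as:pool}--\ref{as:det} give the same value of $E[\varphi(Y_k)g(S(a))]$ for $\mu^n$-almost every $a$.
\end{definition}

Identification of other parameters is understood in the same sense. The analysis has two steps. The first shows that the data reveal what would happen if one examiner filled several seats. This is so even when $\mu$ is atomless and such panels never occur. Let $B_\nu(z)$ be the half-open dyadic cube of side $2^{-\nu}$ that contains $z$.

\begin{lemma}\label{lem:repeat}
Under Assumptions \ref{as:pool} and \ref{as:rule}, there is a set $\mathcal Z_0$ with $\mu(\mathcal Z_0)=1$ such that, for all $z_1,\dots,z_J\in\mathcal Z_0$, distinct or not, all $C\in\cC_k$ and all bounded measurable $\varphi$,
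\begin{multline}\label{eq:repeat}
\lim_{\nu\to\infty}E\big[\varphi(Y)\ind\{S\in C\}\mid Z_j\in B_\nu(z_j)\text{ for all }j\big]\\
=E\big[\varphi(Y_k)f_C(Q(z_1,U),\dots,Q(z_J,U))\big].
\end{multline}
\end{lemma}

The second step finds everything that can be built from the ways of seating $n$ examiners in $J$ seats.

\begin{lemma}\label{lem:span}
Let $\cM_{k,n}$ be the linear span of the functions $s\mapsto f_C(s_{\pi(1)},\dots,s_{\pi(J)})$ on $\{0,1\}^n$, where $C\in\cC_k$ and $\pi$ is any map from $\{1,\dots,J\}$ to $\{1,\dots,n\}$. Then $g\in\cM_{k,n}$ if and only if
\begin{enumerate}
\item[(i)] $\rho^e(g)\le\rho^e_k$ and $\rho^o(g)\le\rho^o_k$; and
\item[(ii)] $(g(\mathbf 0),g(\mathbf 1))$ is a linear combination of the pairs $(f_C(\mathbf 0),f_C(\mathbf 1))$, $C\in\cC_k$.
\end{enumerate}
\end{lemma}

Lemma \ref{lem:span} is a counterpart, with real coefficients, of a classification that Couceiro and Lehtonen (2024) obtained over the field with two elements. The appendix proves it directly.

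\begin{theorem}[Identified Weights]\label{thm:main}
Under Assumptions \ref{as:pool}--\ref{as:det}, $g$ is an identified weight for treatment $k$ if it satisfies (i) and (ii). If the support of $\mu$ has at least $n$ points, these conditions are also necessary.
\end{theorem}

The result is constructive. One writes $g$ as a linear combination of the functions in Lemma \ref{lem:span} and takes the same combination of the limits \eqref{eq:repeat}.

\begin{corollary}\label{cor:mtr}
Let Assumptions \ref{as:pool}--\ref{as:det} hold, let the support of $\mu$ have at least $n$ points, and let $s\in\{0,1\}^n$ be non-unanimous. If
\[
n\le1+\min\{\rho^e_k,\rho^o_k\},
\]
then $\Pr(S(a)=s)$ is identified. So is the law of $Y_k$ given $S(a)=s$ when that probability is positive. If the inequality fails, $E[Y_k\mid S(a)=s]$ is not identified.
\end{corollary}

With a single seat, the inequality fails for every $n\ge2$. This is the familiar need for monotonicity. In Example \ref{ex:multi}, all four potential outcome distributions are identified for the compliers, and for the defiers, of almost every pair of examiners. A binary instrument suffices, although treatment 1 has no term of full rank.

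The proof uses only the cells that supply the required ranks. Suppose that the record shows whether the vote was unanimous. Each unanimous cell has ranks $J$ and $J-1$. For the treatments $d(\mathbf 0)$ and $d(\mathbf 1)$, the identification formulas with $n\le J$ therefore remain valid however split votes are resolved, including by an arbitrator who knows the potential outcomes.

\section{Various Treatment Effects}\label{sec:various}

\paragraph{Local average treatment effects.} Take $n=2$ in Corollary \ref{cor:mtr}. The effect of $k$ relative to $k'$ is identified for compliers, and for defiers, exactly when all four ranks of the two treatments are positive. Consider two treatments and a secret ballot, with $d(\mathbf 0)=1$ and $d(\mathbf 1)=2$. The odd rank is then positive. The even rank is zero exactly when the rule is \emph{neutral}, meaning that reversing all votes always reverses the decision. Thus these local effects are identified if and only if the rule is not neutral.

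\paragraph{Policy relevant treatment effects.} A reform replaces $d$ by a rule $d':\{0,1\}^n\to\{1,\dots,T\}$ and leaves voting behavior unchanged. Its mean outcome with panel $a$, and its gross effect with randomly drawn panels, are
\[
W'(a)=\sum_{k=1}^TE[Y_k\,d'_k(S(a))],\qquad \Delta W=\int W'\,d\mu^n-E[Y].
\]

\begin{theorem}[Identified Reforms]\label{thm:prte}
Let Assumptions \ref{as:pool}--\ref{as:det} hold, and let the support of $\mu$ have at least $n$ points. Then $W'$ is identified if and only if $d'(\mathbf 0)=d(\mathbf 0)$, $d'(\mathbf 1)=d(\mathbf 1)$, and
\[
\rho^e(d'_k)\le\rho^e_k,\qquad\rho^o(d'_k)\le\rho^o_k,\qquad k=1,\dots,T.
\]
In that case $\Delta W$ and the whole distribution of the outcome under $d'$ are identified. If $\mu$ is atomless and $d'$ depends only on the tally, the conditions are also necessary for identification of $\Delta W$.
\end{theorem}

Proposition \ref{prop:ranks} makes this explicit for quota rules with $J\ge2$. Apart from secret simple majority with odd $J$, each of them identifies the outcome under every rule with at most $J$ seats that follows unanimous votes. For instance, a secret three-of-four rule reveals the consequences of requiring all four approvals, of a three-member majority, and of delegating to one examiner. Secret simple majority with odd $J$ identifies only neutral reforms. No rule identifies the effect of moving to a quota rule with more seats when $\mu$ is atomless.

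\section{Identification with Noisy Votes}\label{sec:noise}

We now drop Assumption \ref{as:det}. Two examiners with the same instrument value may disagree, for example because they receive independent signals.

\subsection{The Order of a Pair of Treatments}

Fix a bounded score $L$ with $\int L\,d\mu=0$, and define
\[
\bar Q=\int Q(z,U)\,d\mu(z),\qquad\Gamma=\int L(z)Q(z,U)\,d\mu(z).
\]
Let $\partial_l$ denote differentiation once in each coordinate in $l$. Given the case, the pairs $(Z_j,S_j)$ are independent, and $f_C$ is affine in each coordinate. Integrating one seat at a time gives, for $C\in\cC_k$,
\begin{equation}\label{eq:moment}
E\Big[\varphi(Y)\ind\{S\in C\}\prod_{j\in l}L(Z_j)\Big]
=E\big[\varphi(Y_k)\,\partial_lf_C(\bar Q,\dots,\bar Q)\,\Gamma^{|l|}\big].
\end{equation}
This suggests collecting the following polynomials in one variable $t$:
\[
\cH_k^i=\operatorname{span}\{\partial_lf_C(t,\dots,t):\ C\in\cC_k,\ |l|=i\}.
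\]
Up to normalization, the generators are the $t$-biased Fourier coefficients of the cells at level $i$ (O'Donnell, 2014).

\begin{definition}[Order]
For $k\ne k'$, a pair $(i,h)$ is admissible if $i\ge0$ is even and $h\in\cH_k^i\cap\cH_{k'}^i$ is a nonzero polynomial that is nonnegative on $[0,1]$. The order $\kappa$ of the two treatments is the smallest $i$ in an admissible pair, with $\kappa=\infty$ if there is none.
\end{definition}

For an admissible pair, write $h=\sum\alpha_{C,l}\,\partial_lf_C(t,\dots,t)$, summing over $C\in\cC_k$ and $|l|=i$. Define the observable variable
\[
A_k=\sum\alpha_{C,l}\,\ind\{S\in C\}\prod_{j\in l}L(Z_j),
\]
and define $A_{k'}$ from a representation of the same $h$ in $\cH_{k'}^i$.

A negative result would be uninformative if it relied on irrelevant instruments. We therefore state it for selection in which every response to the instrument occurs.

\begin{definition}[Rich Selection]
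Selection is rich if the pool is partitioned into $G\ge2$ groups of positive probability, $U$ has a positive density on $[0,1]^G$, and $Q(z,U)=U_g$ for $z$ in group $g$.
\end{definition}

\begin{theorem}[Weighted Effects]\label{thm:noise}
Let Assumptions \ref{as:pool} and \ref{as:rule} hold.
\begin{enumerate}
\item[(a)] Suppose $\kappa<\infty$, and let $(i,h)$ be admissible. Then $w=h(\bar Q)\Gamma^i$ is nonnegative, $E[w]=E[A_k]$, and
\[
\frac{E[w(Y_k-Y_{k'})]}{E[w]}=\frac{E[Y(A_k-A_{k'})]}{E[A_k]}
\]
whenever $E[A_k]>0$. If selection is rich and $L$ is constant on groups and not identically zero, then $w>0$ almost surely.
\item[(b)] Suppose $\kappa=\infty$. For every rich selection there are two observationally equivalent structures with that selection such that $E[Y_k-Y_{k'}\mid U]$ is everywhere positive in one and everywhere negative in the other. Hence no average of these effects with nonnegative weights is identified, even in sign.
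\end{enumerate}
\end{theorem}

If $h=1$ and $i\ge2$, then $E[w]\ge(E[\Gamma])^i$. An ordinary first stage, in which the score is correlated with the vote, is then enough for part (a).

\subsection{The Order of Particular Rules}

\begin{proposition}\label{prop:quota}
For quota rules with $J\ge2$, the order is as follows.
\begin{center}
\begin{tabular}{llc}
\toprule
Record & Quota & $\kappa$\\
\midrule
Published tally & any $m$ & $2$\\
Secret ballot & $m=1$ or $m=J$ & $2$\\
Secret ballot & $1<m<J$, $J$ even & $J$\\
Secret ballot & $1<m<J$, $J$ odd & $\infty$\\
\bottomrule
\end{tabular}
\end{center}
\end{proposition}

With a published tally, the estimand is a simple ratio. Put $R=\sum_jS_j-m+\frac12$. The proof shows that
\[
\frac{E[R\,Y\,L(Z_1)L(Z_2)]}{E[R\,\ind\{D=2\}\,L(Z_1)L(Z_2)]}
\]
is a nonnegatively weighted average of $Y_2-Y_1$ whenever the denominator is nonzero.

The proposition also shows that Theorem \ref{thm:prte} needs Assumption \ref{as:det}. A secret four-of-five rule identifies the effect of any change in its quota when votes are deterministic. With noisy votes it does not identify the sign of that effect.

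\begin{proposition}\label{prop:typical}
(a) If $d_k$ and $d_{k'}$ each have a leading term of the same even rank $r\ge2$, then $(r,1)$ is admissible.

(b) Let $T\ge2$ and $J\ge6$, and let the ballot be secret. For all maps $d:\{0,1\}^J\to\{1,\dots,T\}$ outside a fraction of at most $TJ(1-1/T)^{J(J-5)/2}$, the pair $(2,1)$ is admissible for every two treatments.
\end{proposition}

For a typical rule with many seats, therefore, all $T$ treatments can be compared under the single weight $\Gamma^2$. Only interactions between two seats are needed. In Example \ref{ex:multi}, the spaces $\cH_k^2$ are spanned by $\{1\}$, $\{1,t\}$, $\{1-t\}$ and $\{t\}$, and no two of the spaces $\cH_k^0$ share a nonzero element. Each comparison with treatment 2 has order two, and the other three have infinite order.

\subsection{Several Pools}\label{sec:pools}

Suppose now that seat $j$ is filled from pool $b(j)\in\{1,\dots,B\}$. Pool $b$ has its own law $\mu_b$, threshold function $Q_b$ and mean-zero score $L_b$, which define $\bar Q_b$ and $\Gamma_b$. The independence conditions in Assumption \ref{as:pool} are kept.

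For $i=(i_1,\dots,i_B)$, let $\cH_k^i$ be spanned by the polynomials $\partial_lf_C(t_{b(1)},\dots,t_{b(J)})$, where $C\in\cC_k$ and $l$ contains $i_b$ seats of pool $b$. A pair $(i,h)$ is admissible if every $i_b$ is even and $h\in\cH_k^i\cap\cH_{k'}^i$ is nonzero and nonnegative on $[0,1]^B$. The order is the smallest value of $\sum_bi_b$ over such pairs. Selection is rich if each pool has at least two groups and the vector of all group thresholds has a positive density.

\begin{theorem}\label{thm:pools}
With these definitions, Theorem \ref{thm:noise} holds with $w=h(\bar Q_1,\dots,\bar Q_B)\prod_b\Gamma_b^{i_b}$. If no two seats share a pool, then $\kappa=\infty$ for every rule, record and pair of treatments.
\end{theorem}

The last statement explains why a model with $J$ unrelated hurdles needs a restriction such as threshold crossing. The first accommodates endogenous take-up. If two examiners must approve and the applicant must then accept, we have $d_2=s_1s_2s_3$ with seat 3 in its own pool. The weight $\bar Q_2\Gamma_1^2$ is available without any instrument for acceptance.

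\section{Test on Policy Relevant Treatment Effect}\label{sec:test}

Return to one pool with noisy votes. Consider a reform that moves a nonempty set $\mathcal R$ of vote profiles from treatment $k'$ to treatment $k$. Its gross effect is
\[
\Delta W=E[p(\bar Q)\,\tau(U)],\qquad \tau(U)=E[Y_k-Y_{k'}\mid U],\qquad p(t)=\sum_{s\in\mathcal R}t^{|s|}(1-t)^{J-|s|},
\]
where $|s|=\sum_js_j$. We use the ranked treatment assumption of Tian (2025), which builds on Manski (1997), but leave the direction of the ranking unknown.

\begin{assumption}[Ranked Treatment]\label{as:rank}
Either $\tau(U)\ge0$ almost surely or $\tau(U)\le0$ almost surely.
\end{assumption}

The hypotheses are $H_0:\Delta W\le0$ and $H_1:\Delta W>0$. The test in Tian (2025) takes the treatment responses, or their bounds, as given and accounts for simulation error. The test here accounts for sampling error in $N$ i.i.d.\ observations, with $\mu$ known from the design.

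Suppose $\kappa<\infty$, and take an admissible pair with $i=\kappa$. Let $K$ bound $|A_k-A_{k'}|$, and let $\bar\xi$ be the sample mean of $\xi=Y(A_k-A_{k'})$. Reject $H_0$ if
\[
\bar\xi>K\sqrt{2\log(1/\alpha)/N}.
\]
To study examiners who differ little, fix a structure and replace $Q$ by $Q_\varepsilon=\bar Q+\varepsilon(Q-\bar Q)$, where $\varepsilon=\varepsilon_N\in(0,1]$. This leaves $\Delta W$ unchanged.

\begin{theorem}\label{thm:test}
Let Assumptions \ref{as:pool}, \ref{as:rule} and \ref{as:rank} hold, and let $\kappa<\infty$.
\begin{enumerate}
\item[(a)] Under $H_0$, the test rejects with probability at most $\alpha$ for every $N$.
\item[(b)] Let selection be rich, let $L$ be constant on groups and not identically zero, and let $\Delta W>0$. If $N\varepsilon^{2\kappa}\to\infty$, the power of the test under $Q_\varepsilon$ tends to one.
\item[(c)] For every rich selection there is a law of the potential outcomes, satisfying Assumption \ref{as:rank} with $\Delta W>0$, against which every level-$\alpha$ test has power at most $\alpha+o(1)$ under $Q_\varepsilon$ if $N\varepsilon^{2\kappa}\to0$.
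\end{enumerate}
\end{theorem}

The required sample size is thus of order $\varepsilon^{-2\kappa}$. Publishing the tally of a four-of-six rule, for example, lowers it from $\varepsilon^{-12}$ to $\varepsilon^{-4}$.

\section{Conclusion}\label{sec:conclusion}

When examiners are drawn independently from one pool and vote separately, the need for monotonicity depends on the assignment rule and on what is disclosed about the votes. With deterministic votes, two ranks per treatment and the unanimous cells determine the identified responses and reforms. With noisy votes, the order determines whether a nonnegatively weighted effect is identified and how much data a test requires. All of these can be computed before any outcome is observed.

The results do not cover examiners who influence one another, or who vote differently when the rule changes. Rates of estimation for Theorem \ref{thm:main} with continuous instruments also remain to be studied.

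\appendix
\section{Proofs}

We use the variables $x_j=2s_j-1$, so that $x_j^2=1$ on the cube, and write $x_l=\prod_{j\in l}x_j$. This change of variables preserves degrees, and reversing all votes sends $x$ to $-x$.

\begin{proof}[Proof of Proposition \ref{prop:ranks}]
The indicator of a single profile in $\{0,1\}^n$ is $2^{-n}\prod_j(1\pm x_j)$, so its ranks are $n$ and $n-1$. These are the largest possible ranks. With a published tally each treatment has a cell consisting of one unanimous profile, which settles that case.

For a secret ballot, let $H(t)=d_2(t,\dots,t)$. This is a binomial tail probability, and
\begin{equation}\label{eq:beta}
H'(t)=J\tbinom{J-1}{m-1}t^{m-1}(1-t)^{J-m}.
\end{equation}
Since $d_2$ is symmetric, its ranks are the degrees of the even and odd parts of $H$ as a polynomial in $y=2t-1$. Up to a nonzero constant, $H'$ equals
\[
(y+1)^{m-1}(y-1)^{J-m}=y^{J-1}+(2m-J-1)y^{J-2}+\cdots.
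\]
If $2m\ne J+1$, the ranks are $J$ and $J-1$. Otherwise $H'$ is even in $y$, so $H$ is a constant plus an odd polynomial of degree $J$. The function $d_1=1-d_2$ has the same ranks.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:repeat}]
For almost every $z$, all cubes $B_\nu(z)$ have positive probability. Let $Q_\nu(z,u)$ be the $\mu$-average of $Q(\cdot,u)$ over $B_\nu(z)$. The dyadic cubes generate the Borel sets. By martingale convergence, $Q_\nu(\cdot,u)\to Q(\cdot,u)$ almost everywhere for each $u$. By Fubini's theorem, there is a set $\mathcal Z_0$ of full measure such that $Q_\nu(z,U)\to Q(z,U)$ almost surely for each $z\in\mathcal Z_0$.

Condition on the case and on $Z_j\in B_\nu(z_j)$ for all $j$. The votes are then independent with means $Q_\nu(z_j,U)$, whether or not some cubes coincide. The conditional expectation in \eqref{eq:repeat} therefore equals
\[
E[\varphi(Y_k)f_C(Q_\nu(z_1,U),\dots,Q_\nu(z_J,U))].
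\]
Bounded convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:span}]
A substitution $\pi$ sends $x_l$ to a monomial of no larger degree and of the same parity. It also preserves values at the unanimous profiles. Hence (i) and (ii) are necessary.

For the converse, let $\cG_r$ be the space of functions on the $n$-cube that vanish at both unanimous profiles and involve only monomials of degrees $r,r-2,\dots$. In particular $\cG_0=\{0\}$.

\emph{Step 1: for $r\ge1$, $\cG_r$ is spanned by the products of $r$ differences $x_a-x_b$.} Call the span of these products $\Pi_r$. Clearly $\Pi_r\subseteq\cG_r$, with equality for $r=1$. Equality holds for $r=2$ because the functions $(x_a-x_b)^2=2(1-x_ax_b)$ span $\cG_2$.

Let $r\ge3$, and assume $\Pi_{r-2}=\cG_{r-2}$. Since $(x_a-x_b)^3=4(x_a-x_b)$, we have $\cG_{r-2}\subseteq\Pi_r$. Also $(1-x_ax_b)\cG_{r-2}\subseteq\Pi_r$, and hence $x_ax_b\,\cG_{r-2}\subseteq\Pi_r$. Take $l$ with $|l|=r$ and distinct $a,b\in l$. Put $e=1$ if $r$ is even and $e=x_a$ if $r$ is odd. Then $x_{l\setminus\{a,b\}}-e\in\cG_{r-2}$, so
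\[
x_l-x_ax_be\in\Pi_r.
\]
The monomial $x_ax_be$ has degree at most $r-2$. Subtracting multiples of these functions reduces any element of $\cG_r$ to an element of $\cG_{r-2}$. Thus $\cG_r=\Pi_r$.

\emph{Step 2: the top degree.} For a function $f$ of $J$ variables, let $\cM_n(f)$ be the span of its substitutions into $n$ variables. We claim that $\cG_{\deg f}\subseteq\cM_n(f)$ for every $n$. Suppose $r=\deg f\ge1$, and let $c\,x_l$ be a monomial of $f$ of degree $r$. For each $j\in l$, take the difference between substituting $x_{a_j}$ and $x_{b_j}$ in seat $j$. Substitute $x_1$ in all other seats. This $r$-fold difference belongs to $\cM_n(f)$. It removes every monomial that does not contain $l$, so it equals $c\prod_{j\in l}(x_{a_j}-x_{b_j})$. Step 1 gives the claim.

\emph{Step 3: the other parity.} Let $r=\deg f$ be the larger of the two ranks of $f$, and let $r'$ be the smaller. We claim that $\cG_{r'}\subseteq\cM_n(f)$, and we may assume $r'\ge1$. Let $f_r$ be the part of $f$ with the parity of $r$. Put $e=1$ if $r$ is even and $e=x_1$ if $r$ is odd. Step 2 with $n=J$ gives $f_r-f_r(\mathbf 1)e\in\cM_J(f)$. Therefore
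\[
f^*=f-f_r+f_r(\mathbf 1)e\in\cM_J(f).
\]
Substitutions compose, so $\cM_n(f^*)\subseteq\cM_n(f)$. The function $f-f_r$ has degree $r'$, while $e$ has the opposite parity and degree at most one. Hence $\deg f^*=r'$, and Step 2 applied to $f^*$ proves the claim.

\emph{Step 4.} Applying Steps 2 and 3 to the cells shows that $\cM_{k,n}$ contains $\cG_{\rho^e_k}$ and $\cG_{\rho^o_k}$. Let $g$ satisfy (i) and (ii). By (ii), we can subtract a combination of the functions $f_C(s_1,\dots,s_1)\in\cM_{k,n}$ so that the remainder vanishes at both unanimous profiles. The remainder still satisfies (i). Its even and odd parts therefore lie in $\cG_{\rho^e_k}$ and $\cG_{\rho^o_k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take two observationally equivalent structures and intersect their sets $\mathcal Z_0$. For $a_1,\dots,a_n$ in the intersection, apply Lemma \ref{lem:repeat} with $z_j=a_{\pi(j)}$. The two structures agree on $E[\varphi(Y_k)g(S(a))]$ for each generator $g$ of $\cM_{k,n}$. Lemma \ref{lem:span} gives sufficiency.

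For necessity, suppose $g\notin\cM_{k,n}$. Partition the pool into sets $\mathcal Z_1,\dots,\mathcal Z_n$ of positive probability. Let $U$ have any distribution with full support on $\{0,1\}^n$, and put $Q(z,U)=U_i$ for $z\in\mathcal Z_i$. Let $u$ be the residual from projecting $g$ on $\cM_{k,n}$ in $L^2(U)$, multiplied by a positive constant so that $|u|\le1/2$.

For $\theta\in\{0,1\}$, let $Y_k$ be Bernoulli with conditional mean $1/2+\theta u(U)$. Keep the conditional laws of the other outcomes fixed. If $z_j\in\mathcal Z_{\pi(j)}$ for all $j$ and $C\in\cC_k$, then
\[
\Pr(Y=1,S\in C\mid Z=z)=E\big[(\tfrac12+\theta u(U))f_C(U_{\pi(1)},\dots,U_{\pi(J)})\big].
\]
By orthogonality this does not depend on $\theta$, so the structures are observationally equivalent. For $a\in\mathcal Z_1\times\dots\times\mathcal Z_n$, their values of $E[Y_kg(S(a))]$ differ by $E[u(U)g(U)]>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mtr}]
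The indicator of $s$ satisfies (ii), and its ranks are $n$ and $n-1\ge1$. Condition (i) implies $\min\{\rho^e_k,\rho^o_k\}\ge n-1$. Conversely, if both ranks are at least $n-1$, the one with the parity of $n$ is at least $n$, and (i) holds. Now apply Theorem \ref{thm:main}, taking $\varphi=1$ for the probability.

If (i) fails, the two structures in the preceding proof have the same positive value of $\Pr(S(a)=s)$ and different conditional means of $Y_k$. They agree on the other potential outcomes, so conditional effects that involve $k$ differ as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prte}]
If $d'$ and $d$ agree at the unanimous profiles, every $d'_k$ satisfies (ii), because $d_k=\sum_{C\in\cC_k}f_C$. If $d'(\mathbf 1)=k\ne d(\mathbf 1)$, then $d'_k$ violates (ii), and the same argument applies at $\mathbf 0$. The stated conditions therefore say that $d'_k\in\cM_{k,n}$ for all $k$. Sufficiency follows by summing $E[\varphi(Y_k)d'_k(S(a))]$ over $k$. If $d'_k\notin\cM_{k,n}$, the construction in the proof of Theorem \ref{thm:main} changes the $k$th summand of $W'$ and no other.

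For the last statement, choose $\mathcal Z_1,\dots,\mathcal Z_n$ of equal probability. The $k$th summand of $\int W'\,d\mu^n$ is then $E[Y_k\bar g(U)]$, where $\bar g$ is the average of $d'_k$ over all $n^n$ substitutions. The functions $\bar g$ and $d'_k$ agree at the unanimous profiles.

They also have the same ranks. Substitution cannot raise a rank. If $r\ge1$ is one of the ranks of $d'_k$, then by symmetry all monomials of degree $r$ in $d'_k$ have one coefficient $c\ne0$. Only these monomials contribute to degree $r$ in $\bar g$, where each coefficient is consequently a positive multiple of $c$. So $d'_k\notin\cM_{k,n}$ implies $\bar g\notin\cM_{k,n}$, and we apply the same construction to $\bar g$.
\end{proof}

The negative results for noisy votes use the following theorem of the alternative.

\begin{lemma}\label{lem:sep}
Let $U$ have a positive density on a closed cube. Let $\cW$ and $\cW'$ be finite-dimensional spaces of polynomials whose intersection contains no nonzero polynomial that is nonnegative on the cube. Then there are continuous functions $u,u'$, bounded in absolute value by $1/4$, such that $u>u'$ on the cube, $u\perp\cW$ and $u'\perp\cW'$ in $L^2(U)$.
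\end{lemma}

\begin{proof}
We first find a continuous $\eta>0$ orthogonal to $\cW\cap\cW'$. If the intersection is zero, take $\eta=1$. Otherwise let $w_1,\dots,w_r$ be a basis. The vectors $(E[\eta w_1],\dots,E[\eta w_r])$, with $\eta$ continuous and positive, form a convex set. If this set omitted the origin, separation would give a nonzero $w\in\cW\cap\cW'$ with $E[\eta w]\ge0$ for all such $\eta$. Then $w\ge0$ on the cube, a contradiction.

In the finite-dimensional space spanned by $\cW$, $\cW'$ and $\eta$, we have $(\cW\cap\cW')^\perp=\cW^\perp+(\cW')^\perp$. Write $\eta=u-u'$ accordingly and rescale.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
(a) By \eqref{eq:moment}, $E[\varphi(Y)A_k]=E[\varphi(Y_k)w]$, and likewise for $k'$. Taking $\varphi=1$ and $\varphi(y)=y$ gives the formula. Under the last hypothesis, $\bar Q$ and $\Gamma$ are nonzero linear forms in $U$. Then $w$ is a nonzero polynomial in $U$, and its zero set is null.

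(b) We give the construction for any $\kappa$, since it is used again below. Let $\mu_g$ be the probability of group $g$. Use the linear coordinates $t=\sum_g\mu_gU_g$ and $\delta_g=U_g-t$, where $\delta$ lies in the hyperplane $\sum_g\mu_g\delta_g=0$. Let $\cW_k$ be spanned by the products of an element of $\cH_k^i$ and a homogeneous polynomial of degree $i$ in $\delta$, over all $i\le J$ with $i<\kappa$. Define $\cW_{k'}$ in the same way.

Suppose that $w\in\cW_k\cap\cW_{k'}$ is nonzero and nonnegative on the cube. Let $w_i$ be its nonzero homogeneous component of lowest degree in $\delta$, so that $i<\kappa$. For $t\in(0,1)$ and any $\delta$, the point $(t,\varepsilon\delta)$ lies in the cube when $\varepsilon$ is small. Thus
\[
w_i(t,\delta)=\lim_{\varepsilon\downarrow0}\varepsilon^{-i}w(t,\varepsilon\delta)\ge0.
\]
Replacing $\delta$ by $-\delta$ shows that $i$ is even. Fix $\delta$ such that $h=w_i(\cdot,\delta)$ is a nonzero polynomial. Then $h\in\cH_k^i\cap\cH_{k'}^i$ and $h\ge0$ on $[0,1]$, which contradicts $i<\kappa$.

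Lemma \ref{lem:sep} therefore applies to $\cW_k$ and $\cW_{k'}$. For $\theta\in\{-1,0,1\}$, let $Y_k$ and $Y_{k'}$ be Bernoulli with conditional means $1/2+\theta u(U)$ and $1/2+\theta u'(U)$. Let the other outcomes be Bernoulli with conditional mean $1/2$. Then $E[Y_k-Y_{k'}\mid U]=\theta(u-u')$.

For a panel from groups $g_1,\dots,g_J$, multilinearity gives
\begin{equation}\label{eq:taylor}
f_C(t+\varepsilon\delta_{g_1},\dots,t+\varepsilon\delta_{g_J})
=\sum_l\varepsilon^{|l|}\,\partial_lf_C(t,\dots,t)\prod_{j\in l}\delta_{g_j}.
\end{equation}
At $\varepsilon=1$ this is the probability of cell $C$ given $U$ and the panel. If $\kappa=\infty$, it lies in $\cW_k$ for $C\in\cC_k$ and in $\cW_{k'}$ for $C\in\cC_{k'}$. By orthogonality, the law of the observables does not depend on $\theta$. The structures with $\theta=\pm1$ are as required.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:quota}]
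The polynomials $t^r(1-t)^{J-r}$, $0\le r\le J$, are linearly independent, and the two treatments use disjoint sets of tallies. So $\cH_1^0\cap\cH_2^0=\{0\}$ under either record, and $\kappa\ge2$.

With a published tally, $Rd_2$ is a combination of cells of treatment 2, and $-Rd_1$ is a combination of cells of treatment 1. Their difference $R$ is affine. They therefore have the same mixed derivative in seats 1 and 2, which on the cube equals
\[
\tfrac12\,\ind\Big\{\sum_{j\ge3}s_j\in\{m-2,m-1\}\Big\}.
\]
This function is nonnegative and not identically zero. Its value at $(t,\dots,t)$ is an admissible $h$ with $i=2$, and Theorem \ref{thm:noise}(a) gives the ratio displayed in the text.

With a secret ballot and $1\le i\le J$, symmetry shows that both $\cH_1^i$ and $\cH_2^i$ are spanned by the derivative $H^{(i)}$, with $H$ as in \eqref{eq:beta}. If $m\in\{1,J\}$, then $H''$ is nonzero and has one sign on $[0,1]$, so $\kappa=2$.

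Let $1<m<J$. All roots of $H'$ lie in $[0,1]$, and at least two are distinct. The derivative of such a polynomial has all its roots in $[0,1]$, including a simple root strictly between any two consecutive distinct roots of the original. If the derivative has degree at least two, it again has two distinct roots. By induction, $H^{(i)}$ changes sign in $(0,1)$ for $2\le i\le J-1$. Finally, $H^{(J)}$ is a nonzero constant, which gives an admissible pair exactly when $J$ is even.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:typical}]
(a) If $l$ is a leading term of $d_k=\sum_{C\in\cC_k}f_C$, then $\partial_ld_k$ is a nonzero constant.

(b) Draw the values of $d$ independently and uniformly. Fix $k$, and identify a profile with its set $I$ of yes votes. Let $\Lambda$ be the space of arrays $\lambda_{ij}$, indexed by unordered pairs of seats, with $\sum_{j\ne i}\lambda_{ij}=0$ for every $i$. Its dimension is at least $J(J-3)/2$. For $\lambda\in\Lambda$ and any $t$,
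\[
\sum_{i<j}\lambda_{ij}(\ind\{i\in I\}-t)(\ind\{j\in I\}-t)=\sum_{\{i,j\}\subseteq I}\lambda_{ij}=:\lambda(I).
\]
Taking $t=1$ gives $\lambda(I)=\lambda(I^c)$, so $\lambda(I)=0$ unless $2\le|I|\le J-2$. Differentiating $d_k(s)=\sum_Id_k(I)\prod_{j\in I}s_j\prod_{j\notin I}(1-s_j)$ now yields
\[
\sum_{i<j}\lambda_{ij}\,\partial_{\{i,j\}}d_k(t,\dots,t)=\sum_{r=2}^{J-2}F_r(\lambda)\,t^{r-2}(1-t)^{J-2-r},
\]
where $F_r(\lambda)=\sum_{|I|=r}d_k(I)\lambda(I)$. If $F_2,\dots,F_{J-2}$ are linearly independent on $\Lambda$, then $\cH_k^2$ contains every polynomial of degree at most $J-4$, including $1$.

For $2\le r\le J-2$, the inclusion matrix of pairs against $r$-subsets of a $J$-set has rank $\binom J2$ (Gottlieb, 1966). The functionals $\lambda\mapsto\lambda(I)$ with $|I|=r$ therefore span the dual of $\Lambda$. We finish with the conditioning argument of Odlyzko (1988). Given $d$ on profiles with fewer than $r$ yes votes, choose $J(J-5)/2$ of these functionals that are independent modulo $F_2,\dots,F_{r-1}$. Condition also on $d$ at all unchosen profiles. At most one assignment of $d_k$ to the chosen profiles puts $F_r$ in the span of its predecessors. That assignment has probability at most $(1-1/T)^{J(J-5)/2}$. A union bound over $r$ and $k$ completes the proof.
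\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pools}]
Integrating one seat at a time gives \eqref{eq:moment} with the weight
\[
\partial_lf_C(\bar Q_{b(1)},\dots,\bar Q_{b(J)})\prod_{j\in l}\Gamma_{b(j)}.
\]
Part (a) follows as before, with the condition on $L$ imposed on each $L_b$.

For part (b), use coordinates $(t_b,\delta_b)$ in each pool. Let $\cW_k$ be spanned, over all $i$, by products of an element of $\cH_k^i$ and a polynomial that is homogeneous of degree $i_b$ in each $\delta_b$. Suppose that $w\in\cW_k\cap\cW_{k'}$ is nonzero and nonnegative. Extract its component of lowest degree in $\delta_1$ by the same limit as before. Do the same to the result in $\delta_2$, and continue through all pools.

Each step preserves nonnegativity. We end with a nonzero component $w_i$ that is nonnegative for all $t\in(0,1)^B$ and all $\delta$. Changing the sign of one $\delta_b$ at a time shows that every $i_b$ is even. Fixing a suitable $\delta$ gives an admissible pair, contrary to $\kappa=\infty$. Lemma \ref{lem:sep} thus applies. By the multilinear expansion around $(t_{b(1)},\dots,t_{b(J)})$, the conditional cell probabilities of $k$ and $k'$ lie in $\cW_k$ and $\cW_{k'}$. The same Bernoulli outcomes give the two required structures.

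If each seat has its own pool, then $\cH_k^i=\{0\}$ whenever some $i_b\ge2$, so only $i=0$ could be admissible. Elements of $\cH_k^0$ and $\cH_{k'}^0$ are then multilinear extensions of functions with disjoint supports in $\{0,1\}^J$. Their intersection is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
(a) We have $E[\xi]=E[w\tau]$, which is nonpositive if $\tau\le0$. Suppose instead that $\tau\ge0$ and $\Delta W\le0$. Since $p>0$ on $(0,1)$, $\tau=0$ almost surely on $\{0<\bar Q<1\}$.

On the complementary event $w=0$. For $\kappa\ge2$ this holds because $\Gamma=0$ there. For $\kappa=0$ it holds because each unanimous profile belongs to at most one of the two treatments, which forces $h(0)=h(1)=0$. Thus $E[\xi]\le0$ under $H_0$. As $|\xi|\le K$, Hoeffding's (1963) inequality gives $\Pr(\bar\xi-E[\xi]>c)\le\exp(-Nc^2/(2K^2))$, and the claim follows.

(b) Passing to $Q_\varepsilon$ preserves $\bar Q$ and multiplies $\Gamma$ by $\varepsilon$. Hence $E[\xi]=\varepsilon^\kappa E[w\tau]$, with $w$ computed at $\varepsilon=1$. Here $w>0$ almost surely, and $\tau$ is nonnegative and not almost surely zero. So $\sqrt N\,E[\xi]\to\infty$. The critical value and the standard deviation of $\bar\xi$ are both $O(N^{-1/2})$, and the power tends to one.

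(c) Take the outcomes with $\theta=0$ and $\theta=1$ from the proof of Theorem \ref{thm:noise}(b). Both satisfy Assumption \ref{as:rank}. The first has $\Delta W=0$, and the second has $\Delta W>0$. Under $Q_\varepsilon$, the conditional cell probabilities are given by \eqref{eq:taylor}. The terms with $|l|<\kappa$ are orthogonal to $u$ for $C\in\cC_k$ and to $u'$ for $C\in\cC_{k'}$. Thus $\Pr(Y=y,S\in C\mid Z)$ differs between the two structures by $O(\varepsilon^\kappa)$, uniformly.

At $\theta=0$ this probability is half the expectation of \eqref{eq:taylor}. It is continuous and positive for $\varepsilon\in[0,1]$, because $f_C>0$ in the interior of the cube. There are finitely many cells and group profiles, so it is bounded away from zero. The $\chi^2$ divergence between the laws of one observation is therefore at most $c\,\varepsilon^{2\kappa}$ for a constant $c$.

For $N$ observations the divergence is at most $(1+c\,\varepsilon^{2\kappa})^N-1$, which tends to zero. So does the total variation distance. The power of any test at $\theta=1$ thus exceeds its rejection probability at $\theta=0$ by at most $o(1)$.
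\end{proof}

\end{document}
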